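# Hardness of Minimizing Quantum Rényi Divergences at a Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Petz–Augustin information, sandwiched Augustin information, conditional sandwiched Rényi entropy, and sandwiched Rényi information are defined by minimizing a Rényi divergence over quantum states. We ask how hard it is to estimate them coarsely at a fixed order.

For states prepared by circuits of size $n$, we prove PSPACE-completeness for the Petz–Augustin information of every order in $(0,1)\cup(1,2)$ and for the sandwiched Rényi information of every order in $(1/2,1)\cup(1,\infty)$. This holds even with additive error $cn$, where $c>0$ depends on the order.

For states given as $D\times D$ matrices, we treat all four quantities at every order in their usual ranges, including order one. Estimating any of them within $(\log D)/10$ is hard for $\mathsf{NC}^1$ and for quantum logarithmic space, under reductions whose advice depends on the estimator. As a consequence, unless $\mathsf{NC}^1$ has constant-depth threshold circuits of quasi-polynomial size, quantum statistical zero knowledge lies outside the counting hierarchy relative to some oracle.

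## 1 Introduction

Minimized quantum Rényi divergences govern the exponents of channel coding, data compression, and privacy amplification. You, Cheng, and Li [YCL21] singled out four such quantities and computed them by mirror descent with the Polyak step size. A central concern of theirs was scaling, since the number of parameters of a state is exponential in the number of qubits.

Methods with very small iteration counts are now known in some cases [CTL25]. Each iteration, however, takes fractional powers of large matrices. One may hope to avoid this cost when a rough estimate is enough. At order one, for example, the estimation problem for circuit-prepared states has quantum statistical zero-knowledge proofs [BST10], and it is not known to be NP-hard.

We show that rough estimates are hard in two input models.

- **Circuit inputs (Theorem 5.2).** Estimating the Petz–Augustin information is PSPACE-complete at every fixed order in $(0,1)\cup(1,2)$. The same holds for the sandwiched Rényi information at every fixed order in $(1/2,1)\cup(1,\infty)$. The allowed error may be a constant fraction of the circuit size. This is the largest meaningful error up to the constant.

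- **Matrix inputs (Theorem 6.3).** It is hard for $\mathsf{NC}^1$ and for quantum logarithmic space, under non-uniform reductions, to tell a nearly maximally mixed state from one whose entropy is a small fraction of the maximum. This gives hardness for all four quantities and for the von Neumann entropy (Corollary 6.4). Under a circuit lower bound hypothesis, it also shows that no relativizing argument can improve $\mathsf{QSZK}\subseteq\mathsf{PSPACE}$ to any level of the counting hierarchy (Corollary 6.5).

In both proofs, the outcome of a long computation is stored in one sign on a long cycle. In the first, the information quantity magnifies the effect of that sign exponentially. The von Neumann entropy is too continuous for this. In the second proof, we therefore join a low-entropy spectrum to a high-entropy spectrum by a chain in which *every* step is such a change of sign. An estimator must notice at least one step.

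We do not prove PSPACE-hardness for circuit inputs for the conditional sandwiched Rényi entropy or the sandwiched Augustin information.

## 2 Related Work

For circuit-prepared states, comparing von Neumann entropies is QSZK-complete [BST10]. Estimating Rényi entropies is BQP-hard already at rank two [Liu26a]. Liu proved that two-message quantum interactive proofs capture PSPACE [Liu26b]. With [KLN19], this makes the maximum output entropy of a channel PSPACE-complete. That problem involves an optimization over channel inputs, whereas our input state is fixed. Fefferman and Lin [FL18] proved PSPACE-completeness of spectral problems at exponentially fine precision. Theorem 5.2 starts from a problem of this type and turns its tiny spectral gap into a linear gap in information.

For explicit matrices, the spectrum can be approximated in quantum logarithmic space [TaS13]. Several matrix problems are complete for that class at inverse-polynomial precision [FL18, FR21]. Entropy comparison is also complete when the states are given by logarithmic-space circuits [LLW23], in which case the circuit can itself run the hard computation. In Theorem 6.3, the entries are listed explicitly and the accuracy is nearly trivial.

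We borrow several ideas. The encoding of computations by matrix products is due to Barrington [Bar89] and Cai and Furst [CF91]. Lemma 6.1 is a form of the classical inverse spectral theorem for periodic Jacobi matrices (see [BG87]). Moment matching is standard in lower bounds for entropy estimation [WY16]. Section 6 was prompted by an algebraic result of Andrews and Forbes [AF22], who showed that any nonzero polynomial vanishing on low-rank matrices can be used to approximate smaller determinants. Appendix A adapts analyses of Cover's method [LCL21, Zha22].

## 3 Problem Formulation

Logarithms are to base two, except in Appendix A. We write $\|M\|_p=(\operatorname{Tr}|M|^p)^{1/p}$ for $p>0$ and $\|M\|$ for the operator norm. Negative powers are taken on the support. Put $\gamma=(1-\alpha)/\alpha$. With the usual support conventions, the Petz and sandwiched divergences are

$$D_\alpha(\rho\|\sigma)=\frac{\log\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}]}{\alpha-1},\qquad D^*_\alpha(\rho\|\sigma)=\frac{\log\operatorname{Tr}[(\sigma^{\gamma/2}\rho\,\sigma^{\gamma/2})^\alpha]}{\alpha-1}.$$

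Their *usual ranges* are $\alpha\in(0,2]$ and $\alpha\in[1/2,\infty)$, respectively, with order one defined by the limit. The Rényi entropy $H_\beta(\rho)=(1-\beta)^{-1}\log\operatorname{Tr}\rho^\beta$ is non-increasing in $\beta$.

### 3.1 The Four Quantities

For an ensemble $\rho_{XB}=\bigoplus_xP_X(x)\rho_B^x$, the Petz–Augustin information and the sandwiched Augustin information are

$$\min_\sigma\mathbb E_{P_X}D_\alpha(\rho_B^X\|\sigma),\qquad \min_\sigma\mathbb E_{P_X}D^*_\alpha(\rho_B^X\|\sigma).$$

For a bipartite state, the conditional sandwiched Rényi entropy and the sandwiched Rényi information are

$$H^*_\alpha(A|B)=-\min_\sigma D^*_\alpha(\rho_{AB}\|I_A\otimes\sigma),\qquad I^*_\alpha(A:B)=\min_\sigma D^*_\alpha(\rho_{AB}\|\rho_A\otimes\sigma).$$

All minima are over density matrices on $B$. For a pure state on $ABC$, the duality relation of [MDS+13] reads

$$H^*_\alpha(A|B)=-H^*_{\alpha/(2\alpha-1)}(A|C).\tag{1}$$

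Our reductions use two standard cases in which the minimization simplifies. In both, $\alpha\ne1$.

**Proposition 3.1.** *Let the unitaries $U_x$ form a finite group up to phases. Let $P_X$ be uniform, $\rho^x_B=U_x\omega U_x^\dagger$, and $\mathcal T(M)=\mathbb E\,U_XMU_X^\dagger$. Then the Petz–Augustin information equals*

$$\frac{\alpha}{\alpha-1}\log\operatorname{Tr}\big[\mathcal T(\omega^\alpha)^{1/\alpha}\big].\tag{2}$$

*The sandwiched Augustin information and $I^*_\alpha(X:B)$ both equal the minimum of $D^*_\alpha(\omega\|\sigma)$ over states with $\mathcal T(\sigma)=\sigma$.*

*Proof.* Both divergences are convex in their second argument in the usual ranges [MO17]. The trace in $D^*_\alpha$ is convex for $\alpha>1$ and concave for $\alpha<1$ [FrL13]. Hence, replacing $\sigma$ by $\mathcal T(\sigma)$ increases none of the three objectives. For invariant $\sigma$, each objective is the divergence of $\omega$ from $\sigma$.

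For such $\sigma$, we also have $\operatorname{Tr}[\omega^\alpha\sigma^{1-\alpha}]=\operatorname{Tr}[\mathcal T(\omega^\alpha)\sigma^{1-\alpha}]$. Thus $D_\alpha(\omega\|\sigma)$ equals (2) plus $D_\alpha(\tau\|\sigma)$, where $\tau$ is the state proportional to $\mathcal T(\omega^\alpha)^{1/\alpha}$. The minimum is at $\sigma=\tau$. ∎

**Proposition 3.2.** *If $\rho_{AB}=\sum_b\rho_b\otimes|b\rangle\langle b|$, then*

$$I^*_\alpha(A:B)=\frac{\alpha}{\alpha-1}\log\sum_bN_b,\qquad N_b=\big\|\rho_A^{\gamma/2}\rho_b\,\rho_A^{\gamma/2}\big\|_\alpha .$$

*Proof.* By data processing [FrL13], we may take $\sigma$ diagonal. The objective is then $(\alpha-1)^{-1}\log\sum_bN_b^\alpha\sigma_b^{1-\alpha}$, which is minimized at $\sigma_b\propto N_b$. ∎

### 3.2 Input Models

A *circuit input* is a circuit of Hadamard, NOT, and Toffoli gates, applied to the all-zero state, with designated output registers. Its size $n$ is the number of gates plus the number of qubits. *Estimation within $e$* is the promise problem of deciding whether the quantity is at least $\theta+e$ or at most $\theta-e$, for a given rational $\theta$.

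A *matrix input* is a nonzero positive semidefinite $D\times D$ matrix with integer entries of $O(\log D)$ bits. It represents the state obtained on dividing by the trace. Here $D$ is the total dimension, including the register $X$ of an ensemble.

## 4 Complexity Preliminaries

### 4.1 Classes

The class $\mathsf{NC}^1$ consists of the languages with Boolean formulas of logarithmic depth. The class $\mathsf{TC}^0$ consists of those with threshold circuits of constant depth and polynomial size. Both are non-uniform here. Iterated addition and multiplication of two integers are in $\mathsf{TC}^0$.

We write $\mathsf{BQL}$ for the promise problems solvable in quantum logarithmic space, and $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$ for the counting hierarchy.

### 4.2 Sign Programs

A *sign program of width $w$ and error $\eta$* is a list $O_0,\dots,O_m$ of $w\times w$ orthogonal matrices, with entries in $\{0,\pm1,\pm1/\sqrt2\}$, such that $O_m\cdots O_0$ is within $\eta$ of $I$ or of $-I$ in operator norm.

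**Lemma 4.1** (after [Bar89, CF91])**.** *A complete binary NAND formula of depth $h$ has a sign program of $4^{h+1}$ signed permutation matrices of width $8$. The product is $-I$ if the formula is true and $I$ otherwise. The $j$th matrix is computable from $j$ and one leaf value in time polynomial in $h$.*

*Proof.* For each $g\in A_5$, we construct a word of length $4^h$ whose product is $g$ if the formula is true and the identity otherwise. This is trivial at a leaf.

Consider $\mathrm{NAND}(f_1,f_2)$. Every element of $A_5$ is a commutator, so we can write $g^{-1}=aba^{-1}b^{-1}$. Concatenate the words for $(f_1,a)$, $(f_2,b)$, $(f_1,a^{-1})$, and $(f_2,b^{-1})$. Then multiply the last letter on the right by $g$. Any letter can be found by following the base-four digits of its index.

Take $g=(12)(34)$, and let $\Pi$ be the product of its word, viewed as an $8\times8$ permutation matrix. Let $Z=\operatorname{diag}(1,-1,1,-1,1,1,1,1)$, and let $W$ exchange the first four coordinates with the last four. The matrix $\Pi Z\Pi Z$ is $\operatorname{diag}(-I_4,I_4)$ if the formula is true and $I$ otherwise. Hence $(\Pi Z\Pi ZW)^2$ has the required value. Absorb $Z$ and $W$ into neighboring letters. ∎

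**Lemma 4.2.** *Every problem in $\mathsf{BQL}$ reduces in logarithmic space to finding the sign of a sign program of polynomial length and width and error $2^{-\Omega(n)}$, where $n$ is the input length.*

*Proof.* By [FR21, FKL+16], the answer $f\in\{0,1\}$ is computed with error $2^{-n}$ by a logspace-constructible unitary circuit $U$ of polynomial size on $O(\log n)$ qubits, using Hadamard, CNOT, and $T$ gates. After separating real and imaginary parts, all gates are orthogonal and have the permitted entries.

Let $V=U^{\mathsf T}ZU$, where $Z$ is the Pauli matrix on the output qubit. Then $V|0\rangle$ is within $2^{1-n/2}$ of $(-1)^f|0\rangle$. Add a control qubit, and put $W=I\oplus V$ and $R=I-2|+,0\rangle\langle+,0|$. The product $WRW^{\mathsf T}R$ is within $O(2^{-n/2})$ of $I-2f\,I_2\otimes|0\rangle\langle0|$. Multiply its conjugates by all bit-flip strings on the second register. The result is within $2^{-\Omega(n)}$ of $(-1)^fI$. ∎

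## 5 Circuit Inputs and PSPACE-Completeness

### 5.1 Construction

A quantified Boolean formula unfolds into a complete NAND formula of polynomial depth whose leaf values are computable in polynomial time. Let $O_0,\dots,O_{T-1}$ be its program from Lemma 4.1, and define

$$S=\sum_{j\in\mathbb Z_T}|j+1\rangle\langle j|\otimes O_j,\qquad \Delta=\frac{I-S}2 .$$

These are normal matrices of dimension $d=8T$.

If the formula is false, then $S$ is similar to the cyclic shift tensored with $I_8$, so $\Delta$ is singular. If it is true, then $S^T=-I$, so every eigenvalue $\delta$ of $\Delta$ satisfies $|\delta|\ge\sin(\pi/2T)\ge1/d$.

Let $\ell\ge\log d$ be an integer at least the size of a Boolean circuit computing the signed permutation $S$. Put $t=2^{-\ell}$.

**Lemma 5.1.** *Fix $p\in(0,1)\cup(1,2)$ and let $\kappa=2\min\{|p-1|,2-p\}$. Let $q=(4d)^{-p}t^{2p}$ if $p<1$, and $q=(4d)^{-p}t^{2p+2}$ if $p>1$.*

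*One can efficiently construct a circuit of size $O(\ell)$ that prepares a pure state $\psi_{RE}$, where $R$ has dimension $8d$ and contains a qubit $F$, with the following property. The numbers $Q_f=\operatorname{Tr}[\,|f\rangle\langle f|_F\,\psi_R^p\,]$ satisfy*

$$Q_1\ge q\ \text{ if the formula is false},\qquad Q_1\le3d^3t^\kappa q\ \text{ if it is true}.$$

*Proof.* Define the block matrix

$$M=\begin{pmatrix}\Delta&0\\tI&0\end{pmatrix}\quad(p<1),\qquad M=\begin{pmatrix}\Delta&tI\\0&t^2I\end{pmatrix}\quad(p>1).$$

Each block $M_{ij}$, with $i,j\in\{0,1\}$, is the average over $r\in\{0,1\}^{2\ell}$ of matrices $M_{ij,r}\in\{0,I,-S\}$. A circuit of size $O(\ell)$ selects which of the three occurs.

Prepare the uniform superposition over $i$, $j$, $r$, and $y\in\{1,\dots,d\}$. Write $M_{ij,r}|y\rangle$, including its sign, into a fresh register $Y$. If $M_{ij,r}=0$, set a failure bit instead. Uncompute all work bits and apply Hadamard gates to $r$. The component with $r=0$ and no failure is

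$$(4d)^{-1/2}\sum_{i,j,y}|i\rangle\otimes M_{ij}|y\rangle\otimes|j,y\rangle .$$

Compute a bit $e$ that is $0$ exactly on this component, and a bit $F$ that is $1$ exactly when $e=0$ and $i=1$. Let $R=(i,Y,e,F)$ and let $E$ contain everything else. Since $E$ determines $e$, the state $\psi_R$ is block diagonal in $e$. Therefore $(4d)^pQ_1$ is the trace of the lower right block of $(MM^\dagger)^p$. In an eigenbasis of $\Delta$, this trace is a sum of $d$ non-negative terms, one for each eigenvalue $\delta$.

Suppose $p<1$. The term is $t^2(|\delta|^2+t^2)^{p-1}$. It equals $t^{2p}$ if $\delta=0$, and it is at most $d^2t^2$ if $|\delta|\ge1/d$. This proves the claim.

Suppose $p>1$. The term is the lower right entry of $J^p$, where

$$J=\begin{pmatrix}|\delta|^2+t^2&t^3\\t^3&t^4\end{pmatrix}.$$

If $\delta=0$, then $J$ has rank one, and the entry is $t^4(t^2+t^4)^{p-1}\ge t^{2p+2}$. If $|\delta|\ge1/d$, the eigenvalues of $J$ satisfy $\lambda_+\ge d^{-2}$ and $\lambda_-\le t^4$. The spectral decomposition then gives

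$$(J^p)_{22}\le\lambda_+^{p-2}(J^2)_{22}+\lambda_-^p\le2d^2t^6+t^{4p}\le3d^2t^{\kappa}t^{2p+2}.$$

Summing over the eigenvalues completes the proof. ∎

### 5.2 Hardness Analysis

The number $Q_1$ is exponentially small. The next proof gives it a dominant weight by adding a register of random bits.

**Theorem 5.2.** *Consider either*

- *the Petz–Augustin information of a fixed order $\alpha\in(0,1)\cup(1,2)$, or*
- *the sandwiched Rényi information of a fixed order $\alpha\in(1/2,1)\cup(1,\infty)$.*

*There is $c>0$, depending only on $\alpha$, such that estimation within $cn$ for circuit inputs of size $n$ is PSPACE-complete under polynomial-time many-one reductions. For rational $\alpha$, the problem remains in PSPACE at any inverse-polynomial error.*

*Proof.* Membership is proved in Appendix A. For hardness, let $K$ be a register of $k$ qubits. Put $f_0=1$ if $\alpha>1$ and $f_0=0$ if $\alpha<1$.

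*Petz–Augustin information.* Apply Lemma 5.1 with $p=\alpha$, and take $\omega=\psi_R\otimes|0\rangle\langle0|_K$. Use the group generated by

- the Pauli matrix $Z$ on $F$,
- all Pauli matrices on the rest of $R$, and
- all bit flips on $K$ controlled on $F=f_0$.

Its average removes the coherence of $F$, makes the rest of $R$ maximally mixed, and makes $K$ uniform when $F=f_0$. Hence

$$\operatorname{Tr}\big[\mathcal T(\omega^\alpha)^{1/\alpha}\big]=(4d)^{1-1/\alpha}\Big(2^{k(1-1/\alpha)}Q_{f_0}^{1/\alpha}+Q_{1-f_0}^{1/\alpha}\Big).\tag{3}$$

*Sandwiched Rényi information.* Apply Lemma 5.1 with $p=1/\alpha$. Place a uniformly random string in $K$, and measure $R$ in the computational basis. Let $A=EK$. Let $B$ record the outcome $b$, together with the string in $K$ if the flag in $b$ is $f_0$. Then $\rho_A=\psi_E\otimes2^{-k}I$.

Put $|v_b\rangle=\langle b|_R|\psi\rangle$. The Schmidt decomposition gives

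$$\langle v_b|\psi_E^\gamma|v_b\rangle=\langle b|\psi_R^{1+\gamma}|b\rangle=\langle b|\psi_R^{p}|b\rangle .$$

If the string is not recorded, then $b$ contributes this number times $\|2^{-k/\alpha}I\|_\alpha=1$ to the sum in Proposition 3.2. If it is recorded, each of the $2^k$ strings contributes this number times $2^{-k/\alpha}$. The whole sum is therefore

$$2^{k(1-1/\alpha)}Q_{f_0}+Q_{1-f_0}.\tag{4}$$

*The gap.* By (3) and (4), both quantities have the form

$$a+\frac{\alpha}{\alpha-1}\log\Big(Q_1^{\nu}+2^{-k|1-1/\alpha|}Q_0^{\nu}\Big),\tag{5}$$

where $\nu\in\{1/\alpha,1\}$ and $a$ is a known integer.

Choose $\ell$, polynomial in the formula length, so large that $3d^3t^\kappa\le2^{-\kappa\ell/2}$. We have $Q_0\le8d$ and $\log(1/q)=O(\ell)$. So we can choose $k=O_\alpha(\ell)$ such that the second term inside (5) is at most $(2^{-\kappa\ell/2}q)^\nu$.

The argument of the logarithm is now at least $q^\nu$ for a false formula, and at most $2(2^{-\kappa\ell/2}q)^\nu$ for a true one. The resulting gap is $\Omega_\alpha(\ell)$, and both circuits have size $O(\ell+k)=O_\alpha(\ell)$.

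Since the gap is linear in $\ell$, a fixed rational approximation of $\alpha$ suffices to compute a separating threshold. The direction of the gap is immaterial, because PSPACE is closed under complement. ∎

**Remark 5.1.** By symmetry, the Petz–Augustin information of our ensemble also equals $\min_\sigma\max_xD_\alpha(\rho^x_B\|\sigma)$. Thus the Petz–Rényi capacity is PSPACE-hard at these orders even for group-covariant classical-quantum channels.

## 6 Matrix Inputs and Coarse Entropy Estimation

Fix $\beta,\varepsilon\in(0,1)$ and put $C=\lceil1+1/\beta\rceil$. An instance of $\mathrm{Gap}_{\beta,\varepsilon}$ is a nonzero integer $d\times d$ matrix $M$, where $d$ is a power of two and the entries have modulus at most $d^{C+1}$. It defines the state

$$\rho_M=MM^{\mathsf T}/\|M\|_2^2 .$$

The task is to distinguish

$$\text{yes: }\ \tfrac12\|\rho_M-I/d\|_1\le\varepsilon\qquad\text{from}\qquad\text{no: }\ H_\beta(\rho_M)\le\varepsilon\log d .$$

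We take $\varepsilon<1/2$ and $d$ large, so that the cases are disjoint by the Fannes–Audenaert inequality.

### 6.1 Construction

The first lemma identifies pairs of spectra that differ by one sign on a cycle.

**Lemma 6.1.** *Let $m\ge2$. Let $P_+$ and $P_-$ be monic real-rooted polynomials of degree $m+1$ whose difference is a nonzero constant. Then there are real numbers $c_j,b_j$ such that $P_\pm$ is the characteristic polynomial of*

$$J_\pm=\sum_{j=0}^mc_j|j\rangle\langle j|+\sum_{j=0}^{m-1}b_j\big(|j+1\rangle\langle j|+|j\rangle\langle j+1|\big)\pm b_m\big(|0\rangle\langle m|+|m\rangle\langle0|\big).$$

*Proof.* The polynomials have a common derivative, which we write as $(m+1)P_0$. A multiple root of the derivative of a real-rooted polynomial is a root of that polynomial. Since $P_+$ and $P_-$ have no common root, the roots $\theta_1,\dots,\theta_m$ of $P_0$ are real and distinct.

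The functions $P_\pm'/P_\pm$ have negative imaginary part in the upper half-plane. Their reciprocals thus have non-positive residues, and

$$\frac{P_\pm(z)}{P_0(z)}=z-c_0-\sum_i\frac{w_i^\pm}{z-\theta_i},\qquad w_i^\pm\ge0.$$

The difference of these two functions is a nonzero multiple of $1/P_0$. Its residues show that $w_i^+\ne w_i^-$ for all $i$. Its expansion at infinity shows that $\sum_i(w_i^+-w_i^-)\theta_i^j=0$ for $0\le j\le m-2$.

Let $\Theta=\operatorname{diag}(\theta_i)$, and define $u,v\in\mathbb R^m$ by $u_i\pm v_i=\sqrt{w_i^\pm}$. Then all $u_i$ are positive, and $v$ is orthogonal to $u,\Theta u,\dots,\Theta^{m-2}u$.

Orthonormalize the independent vectors $u,\Theta u,\dots,\Theta^{m-1}u$. In this basis $\Theta$ is tridiagonal, $u$ is a multiple of the first basis vector, and $v$ is a multiple of the last. Hence

$$\begin{pmatrix}c_0&(u\pm v)^{\mathsf T}\\u\pm v&\Theta\end{pmatrix}$$

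takes the form $J_\pm$. By the Schur complement formula, its characteristic polynomial is $P_\pm$. ∎

The second lemma is the main step. It spreads out the bulk of a spectrum one eigenvalue at a time, while $m$ larger eigenvalues compensate for each move.

**Lemma 6.2.** *Fix a positive integer $h$, and let $m$ be a sufficiently large power of two. Put*

$$\mu=m^{-6},\qquad K=m^{14},\qquad L=m^{2h},\qquad N=KL-m.$$

*There are multisets $\Lambda_0,\dots,\Lambda_N\subset[-1,1]$, each of size $KL$, with the following properties.*

1. *$\Lambda_0$ has at most $K+m$ nonzero elements, and $K$ of them have modulus $\mu$.*
2. *$\Lambda_N$ contains $N$ elements of modulus $\mu/\sqrt L$.*
3. *After $N-1$ common elements are removed from $\Lambda_{k-1}$ and $\Lambda_k$, the remainders are the roots of two monic polynomials of degree $m+1$ that differ by a constant.*

*Proof.* For $1\le i\le N$, let $a_i=(-1)^i\mu$ if $i\equiv1$ or $2\pmod{2L}$, and let $a_i=0$ otherwise. Let $a_i'=(-1)^i\mu/\sqrt L$. On each complete block of $2L$ indices, the two sequences have the same sum and the same sum of squares. Consequently, for every $k$,

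$$\Big|\sum_{i\le k}(a_i'-a_i)\Big|\le2\mu,\qquad\Big|\sum_{i\le k}(a_i'^2-a_i^2)\Big|\le2\mu^2,\qquad\sum_{i\le k}\big(|a_i|^3+|a_i'|^3\big)\le2K\mu^3 .$$

Define

$$g_k(z)=\prod_{i\le k}\frac{z-a_i}{z-a_i'} .$$

We have $|\ln(1-x)+x+x^2/2|\le|x|^3$ for $|x|\le1/2$. So, for $|z|\ge1/m$ and uniformly in $k$,

$$|g_k(z)-1|=O\big(\mu m+\mu^2m^2+K\mu^3m^3\big)=O(1/m).\tag{6}$$

Let $T_m$ be the Chebyshev polynomial of degree $m$. Write

$$T_mg_k=R_k+E_k,$$

where $R_k$ is a polynomial and $E_k$ vanishes at infinity. The polynomial $R_k$ is real and has the same degree and leading coefficient as $T_m$. We claim that all its roots lie in $(-1,1)$.

The poles of $E_k$ lie in $|z|\le\mu$. Cauchy's formula therefore gives, for $|z|>1/m$,

$$E_k(z)=\frac1{2\pi i}\oint_{|\zeta|=1/m}\frac{T_m(\zeta)\,(g_k(\zeta)-1)}{z-\zeta}\,d\zeta .$$

The explicit formula for $T_m$ gives $|T_m(\zeta)|\le(1+2|\zeta|)^m\le e^4$ for $|\zeta|\le2/m$. With (6), this shows that $|E_k(z)|=O(1/m)$ for $|z|\ge2/m$. Hence

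$$R_k-T_m=T_m(g_k-1)-E_k=O(1/m)$$

on the circle $|z|=2/m$ and on the part of $[-1,1]$ outside it. The maximum principle extends the bound to the inside of the circle.

Thus $|R_k-T_m|<1$ on $[-1,1]$. Since $T_m$ alternates between $1$ and $-1$ at $m+1$ points of this interval, the claim follows.

Let $\Lambda_k$ consist of $a_1',\dots,a_k',a_{k+1},\dots,a_N$ and the roots of $R_k$. Properties 1 and 2 are immediate. Finally, $(z-a_k')g_k=(z-a_k)g_{k-1}$, so

$$(z-a_k')R_k-(z-a_k)R_{k-1}=(z-a_k)E_{k-1}-(z-a_k')E_k .$$

The left side is a polynomial and the right side is bounded at infinity. Both are therefore constant, which proves Property 3. ∎

### 6.2 Hardness Analysis

**Theorem 6.3.** *Fix $\beta\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let $s$ be non-decreasing.*

1. *If $\mathrm{Gap}_{\beta,\varepsilon}$ has constant-depth threshold circuits of size $s(d)$, then every language in $\mathsf{NC}^1$ has constant-depth threshold circuits of size $n^{O(1)}s(n^{O(1)})$.*
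2. *If $\mathrm{Gap}_{\beta,\varepsilon}$ is solvable in deterministic space $s(d)\ge\log d$ with polynomial advice, then every problem in $\mathsf{BQL}$ is solvable in deterministic space $O(s(n^{O(1)}))$ with polynomial advice.*

*Proof.* Consider sign programs $O_0,\dots,O_m$ of width $w$. The widths in Lemmas 4.1 and 4.2 are powers of two. By padding with identities, we may assume that $m\ge w$ is a large power of two.

Apply Lemma 6.2 with $h\ge16/\varepsilon$, and set $d=wKL=m^{O(1)}$. For large inputs, the programs of both lemmas have error $\eta\le d^{-C-5}$. Let $\mathcal A$ be any Boolean function on integer matrices that solves $\mathrm{Gap}_{\beta,\varepsilon}$ in dimension $d$. It may behave arbitrarily outside the promise.

*Step 1: removing the eigenvectors.* For a real symmetric $G$ with $\|G\|\le2$, define the random integer matrix

$$\mathcal R(G)=\big\lfloor d^C\,VGV^{\mathsf T}+\Xi\big\rfloor .$$

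Here $V$ is a Haar-distributed orthogonal matrix, the entries of $\Xi$ are independent and uniform on $[0,1)$, and the floor is entrywise. The law of $\mathcal R(G)$ depends only on the spectrum of $G$. Moreover,

$$\|d^{-C}\mathcal R(G)-VGV^{\mathsf T}\|_2\le d^{1-C}.\tag{7}$$

Let $G_k=\operatorname{diag}(\Lambda_k)\otimes I_w$ and $p_k=\Pr[\mathcal A(\mathcal R(G_k))=1]$.

*Step 2: the endpoints.* The matrix $G_0$ has rank $r\le2m^{15}\le d^{\varepsilon/2}$, and $\|G_0\|_2^2\ge K\mu^2=m^2$. By (7), all but $r$ eigenvalues of $\rho=\rho_{\mathcal R(G_0)}$ are at most $d^{2-2C}$. Hence $\operatorname{Tr}\rho^\beta\le r^{1-\beta}+1/d$, and $H_\beta(\rho)\le\varepsilon\log d$ for large $m$. So $p_0=0$.

In $\Lambda_N$, the $N$ elements of equal modulus have total square at least $m^2/2$. The other $m$ elements have total square at most $m$. Thus $G_N^2/\operatorname{Tr}G_N^2$ is within $O(1/m)$ of $I/d$ in trace norm. By (7), the same holds after rounding. So $p_N=1$.

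It follows that

$$p_k-p_{k-1}\ge1/d\quad\text{for some }k.\tag{8}$$

*Step 3: planting the program.* For this $k$ we have $\Lambda_k\ne\Lambda_{k-1}$, so the constant in Property 3 is nonzero. Apply Lemma 6.1, with $J_+$ corresponding to $k-1$ and $J_-$ to $k$. Define

$$J=\sum_{j\in\mathbb Z_{m+1}}\Big(c_j|j\rangle\langle j|\otimes I_w+b_j|j+1\rangle\langle j|\otimes O_j+b_j|j\rangle\langle j+1|\otimes O_j^{\mathsf T}\Big).$$

Let $G$ be the direct sum of $J$ and a diagonal matrix holding $w$ copies of each of the $N-1$ common elements.

Change the basis at site $j$ by $O_{j-1}\cdots O_0$. This replaces the matrices on the first $m$ edges by $I_w$, and the matrix on the last edge by $O_m\cdots O_0$. Also $|b_m|\le\|J_+\|\le1$. Therefore $G$ is within $\eta$, in operator norm, of a symmetric matrix $G'$ with the spectrum of $G_{k-1}$ if the sign is positive, and with the spectrum of $G_k$ if it is negative.

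*Step 4: the reduction.* Fix $V$ and $\Xi$. Each entry of $d^CVGV^{\mathsf T}+\Xi$ is a sum of polynomially many terms, each depending on at most one entry of the program. Store the possible values of every term to $O(\log d)$ bits. Iterated addition then produces a matrix whose entries are within $d^{-4}$ of those of $d^CVG'V^{\mathsf T}+\Xi$.

Over the choice of $\Xi$, the latter entries have uniform fractional parts. So the two matrices have the same floor, except with probability at most $2d^{-2}$. Consequently, $\mathcal A$ accepts the floor of the computed matrix with probability within $2d^{-2}$ of $p_{k-1}$ or of $p_k$, according to the sign.

There are at most $5^{(m+1)w^2}\le2^d$ programs. By (8), Hoeffding's inequality, and a union bound, there is one list of $O(d^3)$ pairs $(V,\Xi)$ that works for all of them. That is, comparing the fraction of acceptances with $(p_{k-1}+p_k)/2$ always reveals the sign.

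Hardwire the tables for this list and the threshold. The procedure consists of table lookups, iterated additions, one layer of calls to $\mathcal A$, and one threshold gate. Apart from the calls, it has constant depth and polynomial size, and it runs in logarithmic space with polynomial advice. Lemma 4.1 now gives the first claim, and Lemma 4.2 gives the second. ∎

**Remark 6.1.** Spectra can be approximated to inverse-polynomial accuracy in quantum logarithmic space [TaS13], so $\mathrm{Gap}_{\beta,\varepsilon}\in\mathsf{BQL}$. Hence $\mathrm{Gap}_{\beta,\varepsilon}\in\mathsf L/\mathrm{poly}$ if and only if $\mathsf{BQL}\subseteq\mathsf L/\mathrm{poly}$.

### 6.3 Applicability of Theorem 6.3 to the Four Quantities

**Corollary 6.4.** *Fix one of the four quantities and an order in its usual range, possibly one. Theorem 6.3 remains true when $\mathrm{Gap}_{\beta,\varepsilon}$ is replaced by estimating that quantity within $(\log D)/10$ for matrix inputs of dimension $D$.*

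*Proof.* Take $\beta=\min\{\alpha,1/2\}$ and $\varepsilon=1/20$, and let $\rho=\rho_M$. For any $\beta'\in[\beta,1]$, a no-instance has $H_{\beta'}(\rho)\le0.05\log d$. By the Fannes–Audenaert inequality, a yes-instance has $H_{\beta'}(\rho)\ge0.95\log d-1$. It suffices to express such an entropy through the given quantity.

Suppose $\alpha\le1$. With trivial $B$, we have $H_\alpha^*(A|B)=H_\alpha(\rho)$. For the ensemble of all Pauli conjugates of $\rho$, the other three quantities equal $\log d-H_\alpha(\rho)$. This follows from Proposition 3.1, or from the formula for the Holevo information when $\alpha=1$.

Suppose $\alpha>1$. Let $\psi_{AB}$ be the pure state with amplitudes $M_{ij}/\|M\|_2$. By (1),

$$H^*_\alpha(A|B)_\psi=-H_{\alpha/(2\alpha-1)}(\rho).$$

Apply Proposition 3.1 to $\psi_{AB}$ and the Pauli group on $A$. The invariant states have the form $(I/d)\otimes\sigma_B$. Hence both sandwiched informations of this ensemble equal $\log d+H_{\alpha/(2\alpha-1)}(\rho)$. Its Petz–Augustin information equals $\log d+H_{1/\alpha}(\rho)$.

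All these entropy orders lie in $[\beta,1]$. All the inputs have dimension $D\le d^4$, so the allowed error is at most $0.4\log d$. Up to phases, Pauli matrices are signed permutations. The inputs are therefore computable from $M$ in $\mathsf{TC}^0$ and in logarithmic space. ∎

### 6.4 Consequence for Quantum Statistical Zero Knowledge

Classical statistical zero knowledge lies in the polynomial hierarchy relative to every oracle, although it can lie outside PP [BCH+17]. Theorem 6.3 gives evidence that the quantum class reaches much further.

**Corollary 6.5.** *Suppose that some language in $\mathsf{NC}^1$ has no constant-depth threshold circuits of size $2^{(\log n)^{O(1)}}$. Then there is a classical oracle $O$ such that $\mathsf{QSZK}^O\not\subseteq\mathsf{CH}^O$.*

*Proof.* The $n$th segment of the oracle will encode an instance $M$ of $\mathrm{Gap}_{1/2,1/20}$ with $d=2^n$ that satisfies the promise. It lists the signs of the entries and, to $O(n)$ bits, the rotation angles for preparing $\sum_{ij}M_{ij}|i,j\rangle/\|M\|_2$ one qubit at a time.

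Each angle is a function of two partial sums of the numbers $M_{ij}^2$. These sums have $O(\log d)$ bits. So the segment is computable from $M$ in $\mathsf{TC}^0$, by iterated addition and table lookup.

With oracle access, a circuit of size polynomial in $n$ prepares $\rho_M$ up to error $o(1)$. The trace distance of its output from $I/d$ is at most $0.1$ for a yes-instance. By the Fannes–Audenaert inequality, it is at least $0.9$ for a no-instance. Watrous's protocols [Wat02, Wat09] decide this promise problem in QSZK and use the preparation circuits as black boxes. Hence the language of those $1^n$ whose segment encodes a yes-instance is in $\mathsf{QSZK}^O$.

On input $1^n$, a CH oracle machine is a constant-depth threshold circuit of size $2^{n^{O(1)}}$ in the oracle bits. Start with every segment encoding $M=I$, and treat the machines in turn.

Suppose that the current machine were correct for all large $n$ and all valid choices of the $n$th segment, with the other segments left as they are. Then Theorem 6.3 would contradict the hypothesis. So we can choose a large $n$, whose segment is not yet frozen, and an instance on which the machine errs. Install that instance, and freeze its segment and every segment that the machine can query on $1^n$. The limiting oracle defeats every machine. ∎

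## 7 Concluding Remarks

We have determined the complexity of two of the four quantities for circuit inputs, at all fixed orders other than one and the endpoints of the usual ranges. For matrix inputs, we have shown non-uniform hardness of coarse estimation for all four. In every hard instance, the minimizer has a closed form. The hardness thus comes from the matrix functions in the objective, and reducing the iteration count of an optimization method cannot remove it.

The main remaining question is whether the conditional sandwiched Rényi entropy of a fixed order in $(1/2,1)\cup(1,\infty)$ is PSPACE-hard for circuit inputs. Section 6 does not settle this, because its random rotation has no short description. It would also be interesting to make the reduction of Theorem 6.3 uniform.

## Appendix A: Membership in PSPACE

In this appendix, logarithms are natural and $d=2^n$ bounds the dimension of every register. Assume first that $\alpha$ is rational. Let $e$ be an inverse-polynomial error, and write poly for a polynomial in $n$.

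It suffices to give an algorithm with polynomially many stages, each computable in NC on matrices of exponential size. Matrix arithmetic and spectral decomposition to accuracy $2^{-\mathrm{poly}}$ are such stages [JUW09, Section 2.2].

So are Hölder-continuous matrix functions. Indeed, suppose $|f(a)-f(b)|\le L|a-b|^\theta$ with $0<\theta\le1$. Expanding in the two eigenbases and applying Jensen's inequality gives, for $d\times d$ Hermitian matrices,

$$\|f(A)-f(B)\|_2\le L\sqrt d\,\|A-B\|_2^\theta .$$

**A common form.** We first solve

$$\max\{\varphi(Y):Y\ge0,\ \|Y\|_{1/s}\le1\},\qquad\varphi(Y)=\mathbb E_{P_X}\log\|\Phi_X(Y)\|_r,\tag{9}$$

where $s\in(0,1)$, $r\in(0,1]$, and the maps $\Phi_x$ are completely positive.

The Petz–Augustin information with $\alpha<1$ is $1/(\alpha-1)$ times (9), with $r=1$, $s=1-\alpha$, and $\Phi_x(Y)=\operatorname{Tr}[(\rho^x_B)^\alpha Y]$.

For the sandwiched Rényi information, let $|\psi\rangle_{ABC}$ be the output of the circuit, and put $|\phi\rangle=\rho_A^{\gamma/2}|\psi\rangle$. This raises the Schmidt coefficients across $A:BC$ to the power $1/\alpha$. It can therefore be computed by applying an odd Hölder-continuous function to the Hermitian dilation of the amplitude matrix. Also $\langle\phi|\phi\rangle\ge1/d$. If $\omega$ denotes the normalized state, then

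$$I^*_\alpha(A:B)_\rho=\frac\alpha{\alpha-1}\log\langle\phi|\phi\rangle-H^*_\alpha(A|B)_\omega .$$

By (1), we may assume that the conditional entropy has order $r\in(1/2,1)$. It is then $1/s$ times (9), with $s=(1-r)/r$ and the single map $\Phi(Y)=\omega_{AB}^{1/2}(I\otimes Y)\omega_{AB}^{1/2}$.

In both cases, $\Phi_x(Y)\le\operatorname{Tr}[Y]I$ and $\|\Phi_x(I)\|_r\ge1$.

**Regularization.** Add $\eta\operatorname{Tr}[Y]I$ to each $\Phi_x(Y)$. To bound the effect, replace a feasible $Y$ by $(1-e)Y+eI/d$. This preserves feasibility, loses $O(e)$ in the objective, and ensures that the original norms are at least $e/d$. The added term increases $\operatorname{Tr}\Phi_x(Y)^r$ by at most $d(\eta d)^r$. Thus some $\eta=2^{-\mathrm{poly}}$ changes the optimum by only $O(e)$. From now on, $\Phi_x$ denotes the regularized map.

**The iteration.** The gradient of $\varphi$ is

$$G(Y)=\mathbb E\,\frac{\Phi_X^\dagger\big(\Phi_X(Y)^{r-1}\big)}{\operatorname{Tr}\Phi_X(Y)^r},$$

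and $\operatorname{Tr}[YG(Y)]=1$. The function $\|\cdot\|_r$ is concave and homogeneous on positive matrices. Together with Jensen's inequality, this gives

$$\varphi(Y')-\varphi(Y)\le\log\operatorname{Tr}[G(Y)Y'].\tag{10}$$

The map $Y\mapsto\log G(Y)$ is operator convex. To see this, note that $N_x(Y)=\|\Phi_x(Y)\|_r^r\,\Phi_x(Y)^{1-r}$ is a weighted geometric mean of two operator concave maps, and so is operator concave. We have $G=\Psi(N^{-1})$, where $N=\bigoplus_xN_x$ and $\Psi$ is a strictly positive linear map. The map $N\mapsto\Psi(N^{-1})^{-1}$ is monotone and concave [And79]. Hence $G^{-1}$ is operator concave, and so is $\log G^{-1}$.

Start from the maximally mixed state $\sigma_1$ and iterate

$$Y_t=\sigma_t^s,\qquad\sigma_{t+1}=\exp\big(\log Y_t+\log G(Y_t)\big).$$

By the Golden–Thompson inequality, $\operatorname{Tr}\sigma_t\le1$ for all $t$. The average $\bar Y$ of $Y_1,\dots,Y_T$ is therefore feasible.

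Let $\bar L$ be the average of $\log\sigma_1,\dots,\log\sigma_T$. Operator convexity and a telescoping sum give

$$\log G(\bar Y)\le(1-s)\bar L+\frac{\log\sigma_{T+1}-\log\sigma_1}T\le(1-s)\bar L+\frac{\log d}T\,I .$$

The function $\operatorname{Tr}\exp$ is monotone and convex. Hence $\operatorname{Tr}e^{\bar L}\le1$ and $\|G(\bar Y)\|_{1/(1-s)}\le d^{1/T}$. By (10) and Hölder's inequality, $\bar Y$ is optimal within $(\log d)/T$. So $T=O(n/e)$ iterations suffice.

**Precision.** The regularization gives $(\eta/2)I\le\operatorname{Tr}[Y]\,G(Y)\le(2/\eta)I$. It follows that

$$\big\|\log\sigma_{t+1}-\log(Y_t/\operatorname{Tr}Y_t)\big\|\le\log(2/\eta).$$

By induction on the spread of the eigenvalues, $\|\log\sigma_t\|\le\mathrm{poly}$ throughout. Each step is therefore $2^{\mathrm{poly}}$-Lipschitz in the iterate and the data, within distance $2^{-\mathrm{poly}}$ of the exact trajectory. Polynomially many bits of precision suffice.

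**Petz orders in $(1,2)$.** Replacing $\sigma$ by its mixture with an $e$-fraction of the maximally mixed state increases the objective by $O(e)$, by operator monotonicity. It also ensures $\operatorname{Tr}\sigma^{1-\alpha}\le d^2/e$. Since $\operatorname{Tr}[(\rho_B^x)^\alpha\sigma^{1-\alpha}]\ge1$, we may replace $(\rho_B^x)^\alpha$ by $A_x=(\rho_B^x)^\alpha+\eta I$, with $\eta=2^{-\mathrm{poly}}$.

Chu, Tseng, and Li [CTL25, Section 5.2] prove that

$$Y\mapsto\Big(\mathbb E\,\frac{A_X}{\operatorname{Tr}[A_XY]}\Big)^{(1-\alpha)/\alpha}$$

contracts the Thompson metric by the factor $1-1/\alpha$, and that its fixed point is $\sigma_\star^{1-\alpha}$ for the minimizer $\sigma_\star$. The first step from $Y=I$ has polynomial Thompson length, so all iterates have spectra in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. The function $\mathbb E\log\operatorname{Tr}[A_XY]$ is $1$-Lipschitz in this metric. Again, polynomially many steps and bits suffice.

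**Irrational orders.** At error $cn$, an irrational order can be replaced by a fixed nearby rational one. Indeed, replacing $\sigma$ by its equal mixture with the maximally mixed state increases either objective by at most $\log2$. On the resulting set of states, each divergence lies in $[0,O(n)]$ throughout its usual range. For the sandwiched information, this uses $\rho_{AB}\le d\,\rho_A\otimes I$.

For fixed arguments, $(\alpha-1)D_\alpha$ and $(\alpha-1)D_\alpha^*$ are convex in $\alpha$ [MO17]. The restricted objectives are therefore $O_\alpha(n)$-Lipschitz in the order near any interior $\alpha\ne1$. A sufficiently close rational order thus changes the minimum by at most $cn/2+O(1)$. This completes the proof of Theorem 5.2. ∎
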